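# Exact step-size limits for gradient algorithms built on approximate discrete gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which approximations of the mean value discrete gradient converge on all smooth strongly convex functions regardless of the step size. We consider every linear approximation that uses the gradient and finitely many of its derivatives along the step and is exact for quadratics. Convergence for all constant step sizes holds precisely for symmetric positive averages, and then at the same rate as for quadratics. If the step size may vary in an arbitrary compact interval of positive numbers, only three approximations remain: the midpoint rule, the trapezoidal rule and the exact integral. For every other symmetric positive quadrature, the largest admissible ratio between step sizes is exactly the reciprocal of the distance between its extreme nodes. All the negative results are proved by periodic orbits in dimension at most two.**

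***Index Terms*—Optimization; Nonlinear Systems; Discrete Gradients; Aperiodic Sampling.**

## I. Introduction

Discrete gradients [2], [3] turn a gradient dynamics into an implicit iteration that decreases the objective function for every step size. This makes them attractive when the step size cannot be tuned, or is not even constant. However, the mean value discrete gradient is an integral, and in general it has to be approximated.

Moreschini, Mattioni, Monaco and Normand-Cyrot [1] truncate it at first order and obtain the algorithm

$$x_{k+1}=x_k-\delta\Big(I+\frac{\delta}{2}\nabla^2S(x_k)\Big)^{-1}\nabla S(x_k). \tag{1}$$

They state that (1) converges locally for every $\delta>0$, and they suggest studying approximations of higher order. One may then hope that a good enough approximation converges globally, or under variable step sizes, as the exact discrete gradient does.

The exact method is known to converge for arbitrary step sizes in a compact interval of positive numbers [4], [5]. For a $\mu$-strongly convex and $\ell$-smooth objective, the rates in [5], [6] are $1-O(\mu/\ell)$ per step. Quadrature approximations of it were introduced to conserve polynomial Hamiltonians [7], [8]. They are Runge–Kutta methods, but the theory of algebraic stability [9], [10] covers only the midpoint rule among the symmetric ones. Indeed, for nodes $c_i$ and weights $b_i$, the stability matrix has entries $b_ib_j(c_i+c_j-1)$. Bounds on ratios of consecutive step sizes are classical for multistep methods [12]. We know of no classification or exact step-size threshold for the one-step methods considered here.

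We study all linear approximations that use the gradient and finitely many of its derivatives along the step, and that coincide with (1) on quadratics. We require global convergence on every smooth strongly convex function, with no prior bound on the condition number. The results are as follows.

1. Convergence holds for every constant step size if and only if the approximation is an average with respect to a symmetric probability measure. In particular, every Taylor truncation fails. Every successful approximation has the same rate as on quadratics, namely $(\sqrt\ell-\sqrt\mu)/(\sqrt\ell+\sqrt\mu)$ per implicit step for the best step size.
2. If the support of the measure has diameter $\theta$, convergence persists whenever $\theta\,\delta_{\max}\le\delta_{\min}$. This bound is exact when the measure has an interior atom. Thus Simpson's rule converges for every constant step size, yet it can cycle when any two distinct step sizes alternate.
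3. Only the midpoint rule, the trapezoidal rule and the exact integral converge for every finite ratio $\delta_{\max}/\delta_{\min}$.

Certifying non-convergence by a periodic orbit is an established technique, developed systematically in [13]. Our proof of convergence for variable steps adapts the multiplier inequalities of Zames and Falb [14], which were brought into optimization in [15].

Section II sets up the problem. Section III contains the three theorems and their proofs. Section IV gives explicit examples, and Section V concludes.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and smooth means $C^\infty$. The class $\mathcal S$ consists of all smooth $S:\mathbb R^n\to\mathbb R$, for any $n$, such that $\mu I\preceq\nabla^2S\preceq\ell I$ for some $0<\mu\le\ell$. The minimizer of $S$ is $x_\star$. We use the variables $s\in[0,1]$ and $t=2s-1\in[-1,1]$ interchangeably.

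## II. Recalls and Problem statement

The mean value discrete gradient is

$$\bar\nabla S|_x^y=\int_0^1\nabla S(x+s(y-x))\,ds.$$

It satisfies $S(y)-S(x)=\langle\bar\nabla S|_x^y,\,y-x\rangle$.

We call a *rule* any continuous linear functional $\nu$ on $C^r([0,1])$, for some finite $r\ge0$, such that

$$\nu[1]=1,\qquad \nu[s]=\tfrac12 . \tag{2}$$

Polynomials are dense in $C^r([0,1])$, so a rule is determined by its moments. Applying $\nu$ componentwise gives an approximate discrete gradient and the iteration

$$G(x,y)=\nu\big[\nabla S(x+s(y-x))\big],\qquad x_{k+1}=x_k-\delta_k\,G(x_k,x_{k+1}). \tag{3}$$

Condition (2) says that $G$ is exact for quadratic $S$.

The Taylor truncations are the rules $\nu[h]=\sum_{j=0}^{r}h^{(j)}(0)/(j+1)!$ with $r\ge1$, and $r=1$ gives (1). A *quadrature* is a rule of the form $\nu[h]=\sum_ib_ih(c_i)$ with finitely many nodes. Three rules will play a special role:

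$$\text{midpoint: } h(\tfrac12),\qquad \text{trapezoidal: } \tfrac12\big(h(0)+h(1)\big),\qquad \text{exact: } \int_0^1h\,ds .$$

The implicit Euler method violates (2), and the Gonzalez and Itoh–Abe discrete gradients are not of the form (3). They are outside our scope.

A rule is *symmetric* if $\nu[h(s)]=\nu[h(1-s)]$ for all $h$. In that case $G(x,y)=G(y,x)$, and $\nu$ vanishes on odd functions of $t$.

*Definition 2.1:* A rule *tolerates the ratio* $R\ge1$ if, for every $S\in\mathcal S$, every $x_0$, every $\delta>0$ and every sequence $\delta_k\in[\delta,R\delta]$, the iteration (3) has a solution and all its solutions converge to $x_\star$.

The problem is to find the ratios that a given rule tolerates. The case $R=1$ is convergence for every constant step size. Multiplying $S$ by a positive constant rescales all step sizes, so a counterexample for one value of $\delta$ yields one for every value.

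Our counterexamples are first built on a compact set. The following extension property is standard (see, e.g., [16]). We include a proof to cover the bound on the Hessian.

*Lemma 2.1:* Let $K\subset\mathbb R^n$ be compact and convex, and let $S_0:\mathbb R^n\to\mathbb R$ be smooth with $\nabla^2S_0\succ0$ on $K$. Then some $S\in\mathcal S$ equals $S_0$ near $K$.

*Proof:* Let $O$ be a bounded open neighborhood of $K$ on which $\nabla^2S_0\succ0$. The set $K$ is the intersection of the closed balls that contain it in their interior. By compactness, finitely many of these balls have intersection $K'\subset O$.

To each of them, with center $c$ and radius $\rho$, associate the function $h(\|x-c\|)$. Here $h$ is smooth, vanishes on $[0,\rho]$, has $h''>0$ beyond $\rho$, and has $h''=1$ at large arguments. The sum $W$ of these functions is convex and vanishes near $K$. Its Hessian is bounded, and is uniformly positive definite outside any neighborhood of $K'$.

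Multiply $S_0$ by a compactly supported smooth function equal to $1$ on $O$, and add a large multiple of $W$. ◁

## III. Main result

### A. A planar orbit of period four

Two lemmas provide all the counterexamples for symmetric rules. The first reduces the existence of a periodic orbit to three scalar conditions. Subscripts of $F$ denote partial derivatives.

*Lemma 3.1:* Let $\nu$ be a symmetric rule and let $q\in\mathbb R$. Let $F(u,s)$ be smooth and even in $u$, with $F_{uu}>0$ for $s\in[0,1]$. Set $u_\pm(s)=1-s\pm qs$ and

$$U_\pm=\nu\big[F_u(u_\pm(s),s)\big],\qquad Z=\nu\big[F_s(u_-(s),s)-F_s(u_+(s),s)\big].$$

Suppose that, for some $a,b>0$,

$$U_+=a(1-q),\qquad U_-=-b(1+q),\qquad Z>0. \tag{4}$$

Then there is $S\in\mathcal S$ on $\mathbb R^2$ for which (3), with step sizes $1/a,1/b,1/a,1/b,\dots$, has a solution of period four.

*Proof:* Put $\zeta=\sqrt{Z/(a+b)}$ and

$$x_0=(1,0),\quad x_1=(q,\zeta),\quad x_2=(-1,0),\quad x_3=(-q,\zeta),$$

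$$S_0(u,z)=F(u,z/\zeta)+C\,(z/\zeta-\tfrac12)^2+C'z .$$

For large $C$, the Hessian of $S_0$ is positive definite on the convex hull of the four points.

The segments from $x_0$ to $x_1$ and from $x_0$ to $x_3$ are $(u_+(s),\zeta s)$ and $(u_-(s),\zeta s)$. By (2), the term containing $C$ contributes nothing to $G$ on either segment. The first components of $G(x_0,x_1)$ and $G(x_0,x_3)$ are $U_+$ and $U_-$. The second component of $G(x_0,x_3)-G(x_0,x_1)$ is $Z/\zeta=(a+b)\zeta$.

Choose $C'$ so that the second component of $G(x_0,x_1)$ is $-a\zeta$. Then (4) and the symmetry of $\nu$ give

$$G(x_0,x_1)=-a(x_1-x_0),\qquad G(x_3,x_0)=-b(x_0-x_3).$$

The reflection $u\mapsto-u$ preserves $S_0$, and maps these two steps to $x_2\to x_3$ and $x_1\to x_2$ respectively. Lemma 2.1 completes the proof. ◁

For $p\in\{2,4\}$, we say that a symmetric rule has property $(\mathrm P_p)$ if some odd polynomial $\chi(t)$ satisfies

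$$\nu\big[t^{p-1}\chi(t)\big]>0>\nu\big[(1-t^p)\chi'(t)\big]. \tag{5}$$

*Lemma 3.2:* Let $\nu$ be a symmetric rule. If $(\mathrm P_2)$ fails, then $\nu$ is a probability measure. If both $(\mathrm P_2)$ and $(\mathrm P_4)$ fail, then $\nu$ is the midpoint, trapezoidal or exact rule.

*Proof:* Let $m_j=\nu[t^j]$, so that $m_0=1$ and the odd moments vanish. The two expressions in (5) are linear functionals of $\chi$. If (5) has no solution, then either the first functional is zero, or the second is a nonnegative multiple of the first.

Take $p=2$. If the first functional is zero, all $m_j$ with $j\ge1$ vanish, and $\nu$ is the midpoint rule. Otherwise, testing with $\chi=t^j$ shows that, for some $\lambda\ge0$,

$$j\,m_{j-1}=(j+\lambda)\,m_{j+1}\qquad(j\text{ odd}). \tag{6}$$

For $\lambda=0$, these are the moments of the trapezoidal rule. For $\lambda>0$, they are the moments of the probability density proportional to $(1-t^2)^{\lambda/2-1}$. To see this, integrate the derivative of $t^j(1-t^2)^{\lambda/2}$ over $[-1,1]$. This proves the first claim.

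Now suppose that (6) holds and $(\mathrm P_4)$ fails. All even moments are positive, so the first functional for $p=4$ is nonzero. Hence $j\,m_{j-1}=(j+\lambda')\,m_{j+3}$ for some $\lambda'$ and all odd $j$. Comparison with (6) gives

$$(j+\lambda')(j+2)=(j+\lambda)(j+2+\lambda).$$

This holds for infinitely many $j$, so it is a polynomial identity. At $j=-2$ it gives $\lambda(\lambda-2)=0$. The values $\lambda=0$ and $\lambda=2$ correspond to the trapezoidal and exact rules. ◁

### B. Constant step size

Define

$$\omega(\delta)=\max\Big\{\frac{|2-\delta\mu|}{2+\delta\mu},\ \frac{|2-\delta\ell|}{2+\delta\ell}\Big\}<1 .$$

For every rule, this is the worst-case contraction factor of (3) on quadratics with $\mu I\preceq\nabla^2S\preceq\ell I$. No smaller rate is therefore possible.

*Theorem 3.1:* A rule tolerates $R=1$ if and only if it is a symmetric probability measure. In that case (3) has a unique solution, and for $\delta_k\equiv\delta$,

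$$\|\nabla S(x_k)\|\le\frac{2+\delta\ell}{2+\delta\mu}\;\omega(\delta)^k\,\|\nabla S(x_0)\| . \tag{7}$$

For any other rule and any $\delta>0$, there is $S\in\mathcal S$ with $n\le2$ for which (3) with $\delta_k\equiv\delta$ has a nonconstant periodic solution.

*Proof:* *Symmetric probability measures.* For any $x,y,y'$ we have $G(x,y)-G(x,y')=A(y-y')$, where

$$A=\int s\int_0^1\nabla^2S\big((1-s)x+sy'+\tau s(y-y')\big)\,d\tau\,d\nu(s).$$

By (2), $\frac\mu2I\preceq A\preceq\frac\ell2I$. Hence $y\mapsto y+\delta G(x,y)$ is strongly monotone and Lipschitz, and each step of (3) has a unique solution.

Write $G_k=G(x_k,x_{k+1})$ and

$$f_k=x_{k+1}-x_{k-1}=-\delta_kG_k-\delta_{k-1}G_{k-1}. \tag{8}$$

Since $G_{k-1}=G(x_k,x_{k-1})$ and $\nabla S(x_k)=G(x_k,x_k)$, we obtain, for arbitrary step sizes,

$$G_k-G_{k-1}=A_kf_k,\qquad \nabla S(x_k)=(I+\delta_kB_k)G_k. \tag{9}$$

Here $A_k$ and $B_k$ are symmetric, with spectra in $[\mu/2,\ell/2]$.

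For $\delta_k\equiv\delta$, the first identity becomes $(I+\delta A_k)G_k=(I-\delta A_k)G_{k-1}$. Thus $\|G_k\|\le\omega(\delta)\|G_{k-1}\|$, and the second identity gives (7).

*Rules that are not symmetric.* Some polynomial $h$ satisfies $\nu[h(1-s)]-\nu[h(s)]=2/\delta$. By (2), adding an affine function to $h$ does not change this difference. We may therefore assume that $h'>0$ on $[0,1]$ and $\nu[h]=-1/\delta$.

Take $S\in\mathcal S$ on $\mathbb R$ with $S'=h$ near $[0,1]$. Then $G(0,1)=-1/\delta$ and $G(1,0)=1/\delta$, so $0,1,0,1,\dots$ solves (3).

*Symmetric rules that are not probability measures.* Some polynomial that is positive on $[0,1]$ has negative image under $\nu$. Otherwise $|\nu[h]|\le\max|h|$ for all polynomials, and $\nu$ would be a probability measure by the Riesz theorem. Symmetrizing this polynomial and adding a positive constant gives a polynomial $\psi_0$ that is even in $t$, is positive on $[0,1]$, and has $\nu[\psi_0]=0$.

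By Lemma 3.2, some $\chi$ satisfies (5) with $p=2$. Scale it so that $\psi_0+\chi>0$ on $[0,1]$. In Lemma 3.1 take $q=1$, so that $u_+=1$ and $u_-=-t$, and take $F=\frac12(\psi_0+\chi)u^2$. Then

$$U_+=0,\qquad U_-=-\nu[t\chi]<0,\qquad Z=-\nu[(1-t^2)\chi']>0 .$$

So (4) holds with $a=b=-U_-/2$. Rescaling $S$ gives the prescribed step size. ◁

At $\delta=2/\sqrt{\mu\ell}$, the rate in (7) is $(\sqrt\ell-\sqrt\mu)/(\sqrt\ell+\sqrt\mu)$. For the midpoint rule, this is the known contraction factor of the reflected resolvent [11]. For the exact rule, it improves the rates $1-O(\mu/\ell)$ obtained for the same iteration in [5], [6].

A rule that depends only on derivatives at $s=0$ vanishes on functions that are zero near $0$. If it were symmetric, it would also vanish on functions that are zero near $1$, and hence on all functions. Theorem 3.1 therefore excludes the Taylor truncations of every order.

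### C. The admissible ratio of step sizes

The *width* $\theta\in[0,1]$ of a symmetric probability measure is the diameter of its support. The extreme points of the support are $(1\pm\theta)/2$.

The width enters through the following inequality. For $\theta=0$, it is an inequality of Zames–Falb type with a noncausal, time-varying multiplier.

*Lemma 3.3:* Let $\nu$ be a symmetric probability measure of width $\theta<1$. Let $V$ be smooth and convex, and let $x_0,\dots,x_{N+1}$ be arbitrary points. Set

$$G^V_k=\nu\big[\nabla V(x_k+s(x_{k+1}-x_k))\big],\qquad f_j=x_{j+1}-x_{j-1}.$$

Let $0\le\gamma_1,\dots,\gamma_{N-1}\le\frac{1-\theta}{1+\theta}$. Define $\pi_{ii}=1$ and $\pi_{ij}=\pi_{ji}=\gamma_i\gamma_{i+1}\cdots\gamma_{j-1}$ for $i<j$. Then

$$\sum_{i,j=1}^N\pi_{ij}\,\langle G^V_i-G^V_{i-1},\,f_j\rangle\ge0 . \tag{10}$$

*Proof:* Fix $s$ in the support of $\nu$, and put

$$p_k=\begin{cases}(1-s)x_k+sx_{k+1},&k\text{ even},\\ sx_k+(1-s)x_{k+1},&k\text{ odd},\end{cases}\qquad g_k=\nabla V(p_k).$$

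By symmetry, $G^V_k=\int g_k\,d\nu$. It suffices to prove (10) with $g_k$ in place of $G^V_k$.

We have $p_j-p_{j-1}=w_jf_j$, where $w_j=s$ for even $j$ and $w_j=1-s$ for odd $j$. In particular,

$$\gamma_j\le\frac{1-\theta}{1+\theta}\le\min\Big\{\frac{w_j}{w_{j+1}},\frac{w_{j+1}}{w_j}\Big\}. \tag{11}$$

Set $\gamma_0=\gamma_N=0$, so that $\pi_{0j}=\pi_{N+1,j}=0$ for $1\le j\le N$. For $0\le k\le N$, define

$$v_{kj}=\pi_{kj}-\pi_{k+1,j}=\begin{cases}(1-\gamma_k)\pi_{kj}\ge0,&j\le k,\\ -(1-\gamma_k)\pi_{k+1,j}\le0,&j>k.\end{cases} \tag{12}$$

Then $\sum_i\pi_{ij}(g_i-g_{i-1})=\sum_kv_{kj}g_k$ and $\sum_kv_{kj}=0$.

Let $D_{kj}=V(p_j)-V(p_k)-\langle g_k,p_j-p_k\rangle$, which is nonnegative by convexity. We have

$$w_j\langle g_k,f_j\rangle=D_{k,j-1}-D_{kj}+V(p_j)-V(p_{j-1}).$$

The last two terms do not depend on $k$, so they cancel when summed against $v_{kj}$. The sum to be estimated is therefore

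$$\sum_{k=0}^N\sum_{j=1}^N e_{kj}(D_{k,j-1}-D_{kj})=\sum_{k=0}^N\sum_{j=0}^N(e_{k,j+1}-e_{kj})D_{kj},$$

where $e_{kj}=v_{kj}/w_j$ for $1\le j\le N$, and $e_{k0}=e_{k,N+1}=0$.

By (12), $v_{kj}=\gamma_jv_{k,j+1}$ for $1\le j<k$, and $v_{k,j+1}=\gamma_jv_{kj}$ for $k<j<N$. Together with (11), this gives

$$0=e_{k0}\le\dots\le e_{kk},\qquad e_{k,k+1}\le\dots\le e_{k,N+1}=0 .$$

So the coefficient of $D_{kj}$ is nonnegative for $j\ne k$. Since $D_{kk}=0$, the claim follows. ◁

*Theorem 3.2:* Let $\nu$ be a symmetric probability measure of width $\theta$, and let $R\ge1$.

(i) If $R\theta\le1$, then $\nu$ tolerates $R$, and the convergence is linear.

(ii) If $R\theta>1$ and $\nu$ has an atom in $]0,1[$, then $\nu$ does not tolerate $R$. For every $\delta>0$, there is $S\in\mathcal S$ on $\mathbb R^2$ for which the step sizes $\delta,R\delta,\delta,R\delta,\dots$ produce an orbit of period four.

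*Proof of (i):* If $\theta=1$, then $R=1$ and Theorem 3.1 applies. Assume $\theta<1$, and rescale $S$ so that $\delta_k\in[1/R,1]$.

Fix $N\ge2$. Replace $\delta_N$ by $1$ and recompute $x_{N+1}$. This leaves $G_0,\dots,G_{N-1}$ unchanged. For $1\le k<N$, choose

$$\gamma_k=\frac{1-\delta_k}{1+\delta_k},\qquad\text{so that}\qquad 0\le\gamma_k\le\bar\gamma:=\frac{R-1}{R+1}\le\frac{1-\theta}{1+\theta}.$$

The last inequality is equivalent to $R\theta\le1$. We will compare

$$T=\sum_{i,j=1}^N\pi_{ij}\langle G_i-G_{i-1},f_j\rangle\qquad\text{and}\qquad E=\sum_{j=1}^N\|G_j\|^2 .$$

*Lower bound on $T$.* Lemma 3.3, applied to $V=S-\frac\mu2\|\cdot\|^2$, gives $T\ge\frac\mu2\sum_{i,j}\pi_{ij}\langle f_i,f_j\rangle$.

Put $z_j=\sum_{i=j}^N\pi_{ij}f_i$ and $z_{N+1}=0$, so that $f_j=z_j-\gamma_jz_{j+1}$. Then

$$\sum_{i,j}\pi_{ij}\langle f_i,f_j\rangle=\sum_j\big(\|z_j\|^2-\gamma_j^2\|z_{j+1}\|^2\big)\ge(1-\bar\gamma^2)\sum_j\|z_j\|^2 .$$

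Also $\sum_j\|f_j\|^2\le(1+\bar\gamma)^2\sum_j\|z_j\|^2$. Hence $T\ge\frac{\mu}{2R}\sum_j\|f_j\|^2$.

By (8) and (9), $(\delta_j+\delta_{j-1})G_j=(\delta_{j-1}A_j-I)f_j$. Thus $\|G_j\|\le\frac R4(2+\ell)\|f_j\|$, and

$$T\ge\sigma E,\qquad \sigma=\frac{8\mu}{R^3(2+\ell)^2}. \tag{13}$$

*Evaluation of $T$.* With $v_{kj}$ as in (12), define

$$P_j=-\sum_{k<j}v_{kj}G_k,\qquad Q_j=\sum_{k\ge j}v_{kj}G_k .$$

Both are convex combinations, with $P_1=G_0$ and $Q_N=G_N$. Moreover, $T=\sum_j\langle Q_j-P_j,f_j\rangle$.

For $1\le k<N$, (12) gives

$$P_{k+1}=\gamma_kP_k+(1-\gamma_k)G_k,\qquad Q_k=\gamma_kQ_{k+1}+(1-\gamma_k)G_k .$$

With our choice of $\gamma_k$, these recursions read

$$P_{k+1}-P_k=\delta_k(2G_k-P_k-P_{k+1}),\qquad Q_{k+1}-Q_k=-\delta_k(2G_k-Q_k-Q_{k+1}).$$

Take the inner product of the first with $\frac12(Q_k+Q_{k+1})$ and of the second with $\frac12(P_k+P_{k+1})$. Adding the results gives

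$$\langle P_{k+1},Q_{k+1}\rangle-\langle P_k,Q_k\rangle=\delta_k\langle G_k,\,Q_k+Q_{k+1}-P_k-P_{k+1}\rangle .$$

When (8) is substituted into $T$, the terms with $1\le k<N$ therefore telescope. Using $\delta_N=1$, we find

$$\begin{aligned}T&=\langle P_1,Q_1\rangle-\langle P_N,Q_N\rangle-\delta_0\langle G_0,Q_1-P_1\rangle-\langle G_N,Q_N-P_N\rangle\\&=\delta_0\|G_0\|^2+(1-\delta_0)\langle G_0,Q_1\rangle-\|G_N\|^2 .\end{aligned} \tag{14}$$

*Convergence.* Since $\|Q_1\|\le\sqrt E$, (13) and (14) give $\sigma E\le\|G_0\|^2+\|G_0\|\sqrt E$. Hence $E\le C\|G_0\|^2$, with $C=2/\sigma+1/\sigma^2$.

Drop the modified term $G_N$ and let $N\to\infty$. The argument can be started at any index, so the original trajectory satisfies

$$\sum_{j>k}\|G_j\|^2\le C\|G_k\|^2\qquad\text{for all }k .$$

The tails $\sum_{j\ge k}\|G_j\|^2$ thus shrink by at least the factor $C/(1+C)$ at each step. Finally, (9) gives $\mu\|x_k-x_\star\|\le\|\nabla S(x_k)\|\le(1+\ell/2)\|G_k\|$.

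*Proof of (ii):* We apply Lemma 3.1 with $a=R$ and $b=1$. Since $R\theta>1$, we can choose $q$ with

$$\frac{1-\theta}{1+\theta}<q<\frac{R-1}{R+1}.$$

The upper bound makes the following constants positive:

$$\beta=R(1-q)-(1+q),\qquad M=1+q+\tfrac12\beta(1-q).$$

The lower bound says that $u_-<0$ at $s=(1+\theta)/2$, which is a point of the support. Also $u_+\ge q$ on $[0,1]$.

For a small $\varepsilon\in\,]0,q[$, there is therefore a smooth $\eta\ge0$ with $\nu[\eta]=1$ and $u_-\le-\varepsilon$ on its support. Let $\varphi$ be smooth, even and convex, with $\varphi(u)=|u|$ for $|u|\ge\varepsilon$. Set

$$F(u,s)=\tfrac12\big(\beta+\psi(s)\big)u^2+M\eta(s)\varphi(u),$$

where the smooth function $\psi$ is to satisfy

$$|\psi|<\beta\ \text{ on }[0,1],\qquad \nu[\psi]=\nu[s\psi]=0 . \tag{15}$$

Then $F_{uu}>0$, and

$$U_+=\tfrac12\beta(1+q)+M=R(1-q),\qquad U_-=\tfrac12\beta(1-q)-M=-(1+q).$$

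Furthermore, $Z=Z_0-2q\,\nu[s(1-s)\psi']$, where $Z_0$ does not depend on $\psi$. It remains to make $\nu[s(1-s)\psi']$ arbitrarily negative subject to (15).

Let $s_0\in\,]0,1[$ be an atom. Take smooth nonincreasing functions $h_m$ with values in $[0,1]$ and $h_m'(s_0)\to-\infty$. Then $\nu[s(1-s)h_m']\to-\infty$.

Subtract from $h_m$ its orthogonal projection in $L^2(\nu)$ onto the affine functions. Since $\theta>0$, the functions $1$ and $s$ are independent in $L^2(\nu)$, so the coefficients of these projections are bounded. Multiplying the differences by a fixed small positive constant gives functions $\psi_m$ that satisfy (15), and still $\nu[s(1-s)\psi_m']\to-\infty$. Hence (4) holds for large $m$. ◁

It follows that a highly accurate quadrature tolerates almost no variation of the step size.

*Corollary 3.1:* Let $m\ge2$, and let $\xi_m$ be the largest zero of the Legendre polynomial $L_m$. A quadrature that is exact for polynomials of degree at most $2m-1$ tolerates no ratio larger than

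$$1/\xi_m=1+O(m^{-2}).$$

The $m$-point Gauss rule tolerates this ratio.

*Proof:* By Theorem 3.1, we may assume that the quadrature is a symmetric probability measure. It is not the trapezoidal rule, so it has an interior atom.

Let $h(t)=L_m(t)/(t-\xi_m)$. Exactness and orthogonality give $\nu[(t-\xi_m)h^2]=0$ and $\nu[h^2]>0$. Since $t\le\theta$ on the support, we get $\xi_m\le\theta$. Equality holds for the Gauss rule.

Now apply Theorem 3.2. The asymptotic estimate follows from $\xi_m\ge\cos\frac{2\pi}{2m+1}$ [17, Theorem 6.21.2]. ◁

### D. Arbitrary ratios

*Theorem 3.3:* A rule tolerates every ratio if and only if it is the midpoint, trapezoidal or exact rule. For any other symmetric probability measure and every sufficiently large $R$, there is $S\in\mathcal S$ on $\mathbb R^2$ for which two alternating step sizes with ratio $R$ produce an orbit of period four.

*Proof:* Convergence of the three rules is elementary or known, and we recall the arguments. The midpoint rule is the case $\theta=0$ of Theorem 3.2(i).

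For the trapezoidal rule, let $g_k=\nabla S(x_k)$, and let $H_k$ be the mean Hessian on the segment from $x_k$ to $x_{k+1}$. Then $g_{k+1}-g_k=-\frac{\delta_k}{2}H_k(g_k+g_{k+1})$, so $\|g_{k+1}\|\le\omega(\delta_k)\|g_k\|$.

For the exact rule (cf. [5], [6]), the discrete gradient identity and (9) give

$$S(x_{k+1})-S(x_k)=-\delta_k\|G_k\|^2\le-\frac{4\delta_k}{(2+\delta_k\ell)^2}\|\nabla S(x_k)\|^2 . \tag{16}$$

In both cases $\nabla S(x_k)\to0$ when $\delta_k\in[\delta,R\delta]$.

Conversely, let $\nu$ be any other rule. By Theorem 3.1, we may assume that it is a symmetric probability measure. By Lemma 3.2, (5) holds for some $p\in\{2,4\}$ and some $\chi$, which we scale so that $|\chi|<1$ on $[-1,1]$. Take

$$F(u,s)=\big(1+\chi(t)\big)\frac{u^p}{p}+\frac{u^2}{2}.$$

Then $F_{uu}\ge1$, and at $q=1$ we have

$$U_+=2,\qquad U_-=-\nu[t^{p-1}\chi]<0,\qquad Z=-\frac2p\,\nu[(1-t^p)\chi']>0 .$$

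These signs persist for $q<1$ close to $1$. Thus (4) holds with $a=U_+/(1-q)$ and $b=-U_-/(1+q)$. The ratio $a/b$ is continuous in $q$ and tends to infinity as $q\uparrow1$. It therefore takes every sufficiently large value, and Lemma 3.1 applies. ◁

## IV. Examples

### A. The first-order truncation

Let $S(x)=x^2+\cos x$, so that $\mu=1$ and $\ell=3$. At $x=2\pi$ we have $S'=4\pi$ and $S''=1$. With $\delta=2$, algorithm (1) maps $2\pi$ to $-2\pi$ and back.

Replacing $S$ by $\rho^2S(x/\rho)$ preserves $\mu$ and $\ell$, and moves the orbit to $\pm2\pi\rho$. The neighborhood of convergence in [1, Theorem 3.1] thus cannot be chosen in terms of $\mu$, $\ell$ and $\delta$ alone.

The descent inequality [1, Eq. (16)] fails on these orbits, since $S$ is constant along them. By (16) above, it does hold for the exact discrete gradient.

### B. Quadratures

For Simpson's rule $\nu[h]=\frac16\big(h(0)+4h(\frac12)+h(1)\big)$, the data of Lemma 3.1 can be given in closed form. For $q\in\,]0,1[$, take

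$$F(u,s)=\frac{u^2}{2}\exp\big(\alpha\,s(2s-1)(3s-2)\big),\qquad \alpha=\log\Big(\frac3{q^2}-2\Big)>0 .$$

Direct evaluation gives

$$U_\pm=\frac12\pm\frac1{2q},\qquad Z=\frac{q\alpha}{6}>0,\qquad \frac ab=\Big(\frac{1+q}{1-q}\Big)^2 .$$

As $q$ varies, this yields an orbit of period four for every ratio greater than $1$.

The table lists the exact sets of tolerated ratios that follow from Section III.

| Rule | Tolerated ratios |
|---|---|
| Taylor truncation of any order, including (1) | none |
| Quadrature with a negative weight | none |
| Simpson; Lobatto with at least three nodes | $R=1$ |
| Composite trapezoidal with at least two equal panels | $R=1$ |
| Gauss with three nodes | $R\le\sqrt{5/3}$ |
| Gauss with two nodes | $R\le\sqrt3$ |
| Composite midpoint with $m\ge2$ equal panels | $R\le m/(m-1)$ |
| Midpoint, trapezoidal, exact | all |

## V. Conclusions

Among the linear approximations considered here, global convergence for every constant step size requires symmetry and positivity. Raising the order of a Taylor truncation never achieves it. Under variable step sizes, the exact discrete gradient tolerates every ratio, while the ratios tolerated by quadratures of growing degree shrink to one.

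Two quantitative questions remain. For the remaining symmetric probability measures without interior atoms, we have shown that the supremum of the tolerated ratios is finite and at least $1/\theta$, but we have not computed it. Also, the condition numbers of our counterexamples depend on the rule and the ratio, so the threshold for a prescribed $\ell/\mu$ may be larger.
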